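# Minimax Optimal Ventilator Triage with a One-Score Lottery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triage guidelines are fixed before anyone knows the shape of the surge they will face. We study how many excess deaths a simple guideline must cause when patient health evolves stochastically, capacity is a hard constraint, exclusions are final and arrivals are arbitrary. A guideline with $m$ ventilators is compared with the optimal policy that has $h\le m$ ventilators and knows both the disease and the entire surge. Every guideline that ranks patients, including every tree policy, has an unbounded worst-case ratio. We propose a lottery that uses one score per patient, the current survival benefit of ventilation. It needs no transition probabilities, no forecast and no information about excluded patients. With $\beta=h/(m+1)$, its ratio is at most $(1+o(1))\frac1\beta\ln\frac1{1-\beta}$ when $m-h$ is large compared with the logarithm of the longest stay. No policy does better, even if it knows the disease and each patient's exact length of stay. We also show that this expression is the asymptotic minimax ratio of unconstrained policies for all $h\le m$.

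**Keywords:** Triage guidelines, interpretability, Markov decision process, weighted lottery, competitive analysis

## 1. Introduction

The authors of a triage guideline do not know how many patients will come or when. Often they know little about the course of the disease. Their guideline must still be simple enough to be debated in public and applied at the bedside.

Grand-Clément et al. (2021) compute such guidelines by fitting decision trees within a single-patient Markov decision process (MDP), in which reward penalties stand in for the shared capacity. In simulations of the spring 2020 surge in the Bronx, their trees cause fewer excess deaths than the New York State guidelines, which do no better than first-come-first-served. They leave open the problem of bounding the suboptimality of interpretable policies.

This paper addresses that question for the multi-patient problem which their MDP approximates. We compare a guideline that has $m$ ventilators with the optimal unconstrained policy that has $h\le m$ ventilators and knows the surge in advance. Throughout,
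$$
\beta=\frac h{m+1},\qquad d=m+1-h,\qquad c(\beta)=\frac1\beta\ln\frac1{1-\beta}.
$$
The contributions are the following.

- *Failure of priority guidelines.* There is a disease with two patient types and stays of at most $H$ periods on which every ranking of patients has ratio at least $\frac12(h/m)^2\sqrt H$ (Proposition 1).

- *An interpretable guideline with an optimal guarantee.* The *ticket lottery* reads one score for each patient in the unit. For every disease and every surge, its ratio is at most $(1+o(1))c(\beta)$ when $\ln(eH)=o(d)$ (Theorem 1). If the score comes from a decision tree that is accurate within a factor $\kappa$, the guarantee worsens by the same factor (Corollary 1).

- *A matching lower bound.* No policy improves on $c(\beta)$ asymptotically, even if it knows the disease and learns each length of stay on arrival (Theorem 2). When $h/m$ tends to a constant in $(0,1)$, bounded stays suffice. In this regime the minimax price of interpretability therefore vanishes.

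- *The minimax ratio at every capacity.* A more complex policy, which uses the transition probabilities, attains $(1+o(1))c(\beta)$ for all $h\le m$ and all $H$ (Theorem 3). At equal capacities, ignorance of the surge multiplies excess deaths by $(1+o(1))\ln m$ in the worst case.

**Outline.** Section 2 presents the model. Section 3 studies interpretable guidelines and Section 4 studies unconstrained policies. Section 5 discusses the results and their limitations. All proofs are in the appendices.

### 1.1 Related literature

**Triage and interpretable policies.** Ciocan and Mišić (2022) and Grand-Clément et al. (2021) compute tree policies for a single process. Anderson et al. (2023) evaluate ventilator guidelines based on predicted survival and length of use. Chan et al. (2012) prove guarantees for an index rule for ICU discharges under memoryless lengths of stay. Verloop (2016) proves asymptotic optimality of priority policies under stationary arrivals and a global attractor condition. White and Angus (2020) propose weighted lotteries for scarce medications, motivated by fairness and learning. Here a lottery arises from efficiency alone.

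**Paging and admission control.** Suppose that benefits never change and that the would-be departures of excluded patients are observed. The problem is then essentially weighted paging, or admission control to minimize rejections (Alon et al. 2009), and we borrow several ideas from that literature.

The two rules in Proposition 2 adapt the Harmonic algorithm (Raghavan and Snir 1994) and the Balance algorithm (Chrobak et al. 1991, Young 1994). Young (1991) studies randomized paging with unequal capacities. Bansal et al. (2012) obtain the logarithmic order of the ratio for weighted paging, and we use their fractional update; see Kesselheim et al. (2026) for a recent treatment. Jiang et al. (2020) prove a logarithmic lower bound when departure times are known, and our lower bound refines their nested construction. Levy et al. (2024) treat weights that are fixed but unknown. We claim no novelty for the special case of classical paging.

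Triage differs from paging in two ways. First, the cost of an exclusion is a stochastic process, while the rounding of Bansal et al. relies on fixed weight classes. Second, exclusion *censors* a patient's trajectory. Without a disease model, the fractional algorithm cannot even be computed.

**Stopping with evolving costs.** Karlin et al. (1994) introduce random thresholds with exponentially increasing density for ski rental. Ma and Tzamos (2023) extend ski rental to a purchase price that is a supermartingale, by accumulating rent divided by the current price. Our meters apply their device to many patients who compete for capacity.

## 2. Model of multi-patient triage

### 2.1 Patient health and benefit of ventilation

A *disease* consists of a finite Markov chain with kernel $P$ and a benefit function $b$. A ventilated patient follows the chain, independently of other patients, and needs the ventilator until the chain is absorbed. This takes at most $H$ periods.

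The *benefit* $b(s)$ is the probability of survival from state $s$ if ventilation continues until absorption, minus the probability of survival if the patient is excluded now. It is zero at absorbing states. We assume that one more period of ventilation never lowers the probability of survival. Equivalently,
$$
\sum_{s'}P_{ss'}\,b(s')\le b(s)\qquad\text{for all }s. \tag{1}
$$
States with zero benefit can be treated as absorbing, so we take $b>0$ elsewhere.

In the main simulation model of Grand-Clément et al. (2021), an excluded patient dies with probability $p$ and otherwise has the same outcome as with ventilation. Then $b$ is $p$ times the probability of survival under ventilation, and (1) holds. Condition (1) also allows survival without a ventilator to depend on the state.

### 2.2 Surges and capacity constraint

A *surge* is an arbitrary finite list of arrival periods and initial states, fixed in advance. In each period, the patients *in the unit* are the new arrivals and the ventilated patients who still need a ventilator. A policy observes their states and excludes some of them, so that at most $m$ remain. Exclusion is final. Policies may be randomized and history-dependent, but they do not see future arrivals.

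### 2.3 Objective function and benchmark

Let $b_{it}$ be the benefit of patient $i$ in period $t$. The expected number of *excess deaths* of a policy $\pi$, relative to unlimited capacity, is
$$
\mathrm{ED}(\pi)=\mathbb E\sum_{i,t}b_{it}\,\mathbf 1\{\pi\text{ excludes }i\text{ in period }t\}.
$$
For $1\le h\le m$, let $\mathrm{OPT}_h$ be the minimum of this quantity over policies that have $h$ ventilators and know the disease and the surge. These policies do not foresee health transitions. Thus $\mathrm{OPT}_h$ is the value of the full multi-patient MDP.

The *ratio* of $\pi$ on a disease is the smallest $\rho$ such that $\mathrm{ED}(\pi)\le\rho\,\mathrm{OPT}_h$ for all surges. The *minimax ratio* is
$$
\rho^\star(m,h)=\sup_{\text{diseases}}\ \inf_\pi\ (\text{ratio of }\pi),
$$
where $\pi$ may be tailored to the disease.

## 3. Interpretable guidelines

Like the New York State guidelines, all rules in this section exclude a patient only when capacity is exceeded.

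### 3.1 Priority guidelines

**Definition 1.** A *priority guideline* gives each patient a priority that depends only on that patient's history since arrival. While more than $m$ patients are in the unit, it excludes one with the lowest priority, breaking ties uniformly at random.

This class contains first-come-first-served, tree policies of any depth with any reassessment times, and rankings by survival per expected day of ventilation.

**Proposition 1.** *For every $H$, there is a disease on which every priority guideline has ratio at least $\frac12(h/m)^2\sqrt H$.*

The proof is in Appendix A. A long stay with a large benefit should be protected during a brief spike and abandoned during a prolonged shortage. A ranking cannot tell these situations apart.

### 3.2 Meter guidelines

**Definition 2.** A *meter guideline* gives each arriving patient a meter $z_i=0$ and an independent *ticket* $\theta_i>0$ drawn from a fixed distribution. While more than $m$ patients are in the unit, their meters advance simultaneously at speeds $1/b_{it}$. A patient whose meter reaches the ticket is excluded. Tied patients are excluded one at a time.

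Each exclusion takes one line of arithmetic. Compute $y=\min_i b_{it}(\theta_i-z_i)$, add $y/b_{it}$ to every meter, and exclude a minimizer.

**Proposition 2.** *If all tickets equal $1$, or if tickets are exponential with mean $1$, then for every disease, every surge and every $h\le m$,*
$$
\mathrm{ED}\le\frac1{1-\beta}\,\mathrm{OPT}_h .
$$

The first rule is deterministic. The second needs no memory, since it simply excludes a patient with probability proportional to $1/b_{it}$. Either a running meter or a weighted draw therefore avoids the failure in Proposition 1.

### 3.3 The ticket lottery

The *ticket lottery* is the meter guideline whose tickets have density
$$
f(z)=c(\beta)\,(1-\beta)^{1-z},\qquad 0\le z\le1 .
$$

**Theorem 1.** *For every disease, every surge and every $\gamma\in(0,1)$, the ticket lottery satisfies*
$$
\mathrm{ED}\le\frac{c(\beta)}{1-\gamma}\left(1+\gamma+\frac{2\ln(eH)}{\gamma^3d}\right)\mathrm{OPT}_h .
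$$
*In particular, its ratio is at most $c(\beta)\big(1+O(\epsilon^{1/4}+\epsilon)\big)$, where $\epsilon=\ln(eH)/d$.*

The bound does not depend on the number of states, the number of patients or the range of the benefits. For $\beta=0.5,\ 0.8,\ 0.9$, the values of $c(\beta)$ are $1.39,\ 2.01,\ 2.56$. Proposition 2 gives $2,\ 5,\ 10$.

The proof is in Appendix A. The difficulty is that meters advance only during an overflow, and overflows depend on the tickets. The meters seen during an overflow are therefore a biased sample. We weight each patient by the inverse probability that a ticket exceeds the current meter. Patients whom the benchmark excludes pay for their own weight. Those whom it keeps form a set of at most $h$ patients that is independent of the tickets, so one supermartingale controls their total weight. The lottery never has to track an excluded patient.

### 3.4 Scores given by decision trees

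**Corollary 1.** *Suppose that meters advance at speed $1/\sigma(s)$, where $b\le\sigma\le\kappa b$. Then the bounds of Proposition 2 and Theorem 1 hold after multiplication by $\kappa$.*

For example, take a decision tree in which benefits vary by a factor of at most $\kappa$ within each leaf, and label each leaf with its largest benefit. Corollary 1 turns this accuracy, which is a single-patient property, into a guarantee against the optimal multi-patient policy.

## 4. Unconstrained policies

We now allow policies of any complexity that know the disease.

**Theorem 2.** *The following bounds hold even for diseases in which each patient has a constant benefit and a length of stay that is known on arrival.*

1. *For $\beta_0\in(0,1)$ and $\epsilon>0$, there is a single disease such that, whenever $m\to\infty$ and $h/m\to\beta_0$, every policy eventually has ratio at least $c(\beta_0)-\epsilon$.*
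2. *As $m\to\infty$, $\rho^\star(m,h)\ge(1-o(1))\,c(\beta)$, uniformly in $1\le h\le m$.*

The proof is in Appendix B. A policy may know when a patient will leave without knowing how much competing demand will arrive before then. We make that amount memoryless.

The disease in the first statement does not depend on $m$, so its horizon is fixed and Theorem 1 applies to it. The two theorems match on the same class of diseases.

**Theorem 3.** *As $m\to\infty$, uniformly in $1\le h\le m$,*
$$
\rho^\star(m,h)=(1+o(1))\,c(\beta).
$$

The proof is in Appendix C. The policy simulates the censored trajectories from $P$, computes a fractional solution and rounds it. The rounding never looks at benefits, so their fluctuations cost nothing. It may leave a few patients too many. When $h$ is close to $m$, a short sequence of further lotteries removes them.

## 5. Discussion

**Implications for guideline design.** The obstacle in Proposition 1 is the use of scores as ranks, and deeper trees do not remove it. When the scores drive meters, accurate estimates of the current benefit are enough. In the regime of Theorem 2(1), predicting lengths of stay does not improve the worst-case ratio.

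**Limitations.** The guarantees concern the worst case, and a tree tuned to a particular surge may do better on that surge. The error terms decay slowly, so Proposition 2 will usually give the better bound for a single hospital. Benefits must be estimated, and errors enter through Corollary 1.

For $h=m$, Theorem 1 gives only $O(\ln(m+1)\ln(eH))$. We do not know whether a policy without a disease model can attain $O(\ln m)$ for all $H$. Finally, we do not address whether randomized withdrawal is clinically or ethically acceptable.

## 6. Conclusion

We have determined the asymptotic minimax ratio of excess deaths for triage under arbitrary surges and stochastic patient health. Priority guidelines are arbitrarily far from it. When $m-h$ is large compared with $\ln H$, it is attained by a lottery that needs one score, one meter and one ticket per patient.

## Appendix A. Proofs for Section 3

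### A.1 An accounting lemma

Fix a disease, a surge and a deterministic policy attaining $\mathrm{OPT}_h$, called the *benchmark*. Draw for each patient the full trajectory that would occur under ventilation, and let $\omega$ denote all these trajectories.

A patient is *present* from arrival until absorption, whether or not a policy has excluded that patient. The set $A_t$ of present patients splits into two parts:

- $K_t$, those the benchmark keeps after its decision in period $t$;
- $D_t$, those it has excluded, whom we call *dropped*.

These sets are functions of $\omega$, and $|K_t|\le h$.

Call an array $a_{it}\ge0$ *adapted* if $a_{it}$ vanishes for $i\notin A_t$ and is determined by the trajectories up to period $t$ and by random draws independent of $\omega$. Write $\langle a\rangle=\mathbb E\sum_{i,t}b_{it}a_{it}$.

**Lemma 1.** *Let $a$ and $a'$ be adapted.*

*(a) If $\mathbb E[\sum_{t\le T}a_{it}\mid\omega]\le\mathbb E[\sum_{t\le T}a'_{it}\mid\omega]$ for all $i$ and $T$, then $\langle a\rangle\le\langle a'\rangle$.*

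*(b) If $a_{it}=0$ for $i\notin D_t$, and $\mathbb E[\sum_ta_{it}\mid\omega]\le\alpha$ for all $i$, then $\langle a\rangle\le\alpha\,\mathrm{OPT}_h$.*

*Proof.* Let $\delta_{iT}$ be the value of $b-Pb$ at the state of $i\in A_T$, and zero for $i\notin A_T$. It is nonnegative by (1). By telescoping, $b_{it}$ is the expectation of $\sum_{T\ge t}\delta_{iT}$ given the trajectories up to $t$. Hence
$$
\langle a\rangle=\mathbb E\sum_{i,T}\delta_{iT}\;\mathbb E\Big[\sum_{t\le T}a_{it}\,\Big|\,\omega\Big],
$$
which gives (a). For (b), apply (a) with $a'_{it}=\alpha\mathbf 1\{\text{the benchmark excludes }i\text{ in period }t\}$. ∎

### A.2 Proof of Proposition 1

A *long* patient has benefit $1$ and stays exactly $H$ periods. A *short* patient has benefit $H^{-1/2}$ and stays one period.

Suppose first that, in some period $u$ of the stay, a long patient has priority at most that of a short patient. Let $h$ long patients arrive in period $1$ and $m$ short patients in period $u$. The guideline excludes at least $h^2/(m+h)\ge h^2/(2m)$ long patients in expectation, while $\mathrm{OPT}_h\le mH^{-1/2}$.

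Otherwise, let $m$ long patients arrive in period $1$, and $h$ short patients in each of the periods $1,\dots,H$. The guideline excludes every short patient, so $\mathrm{ED}=h\sqrt H$, while $\mathrm{OPT}_h\le m$.

In both cases the ratio is at least $\frac12(h/m)^2\sqrt H$. ∎

### A.3 Proof of Proposition 2

Let $S$ be the current set of patients in the unit. Let $y$ be a clock that runs only while $|S|\ge m+1$, with $dz_i=dy/b_{it}$ for $i\in S$. Integrals in $y$ extend over all periods, and $t$ denotes the current period. Since $z_i\le\theta_i$, Lemma 1(b) gives
$$
\mathbb E\int|S\cap D_t|\,dy\le\mathbb E[\theta]\;\mathrm{OPT}_h . \tag{2}
$$

Let $z_i(T)$ be the meter at the end of period $T$. Suppose that tickets have a continuous distribution function $F$. Fix $\omega$ and all tickets except $\theta_i$, and let $\zeta_T$ be the value of $z_i(T)$ in the run with $\theta_i=\infty$. The true run agrees with this one until the meter reaches $\theta_i$. Thus, almost surely,
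$$
z_i(T)=\min(\theta_i,\zeta_T),\qquad i\text{ is excluded by period }T\iff\theta_i\le\zeta_T . \tag{3}
$$

For exponential tickets, (3) shows that the conditional probability of exclusion by period $T$ equals the conditional mean of $z_i(T)$. For unit tickets, the indicator of exclusion by period $T$ is at most $z_i(T)$. In both cases Lemma 1(a) gives $\mathrm{ED}\le\mathbb E\int|S|\,dy$.

While the clock runs, $|S\cap D_t|\ge|S|-h\ge(1-\beta)|S|$. Now apply (2). ∎

### A.4 Proof of Theorem 1

Write $c=c(\beta)$ and $\bar F=1-F$. Integration gives $\bar F(z)=(1-(1-\beta)^{1-z})/\beta$. The hazard rate of a ticket is therefore
$$
\lambda(z)=\frac{f(z)}{\bar F(z)}=c\Big(\frac1{\bar F(z)}-\beta\Big).
$$
Define $z_0$ by $\bar F(z_0)=\gamma$, and let $V_i=1/\bar F(\min(z_i,z_0))\in[1,1/\gamma]$.

**Step 1: excess deaths as an integral.** Under the conditioning used for (3),
$$
\mathbb E\int_0^{\min(z_i(T),z_0)}\lambda(z)\,dz=F(\min(\zeta_T,z_0))\ge(1-\gamma)F(\zeta_T).
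$$
Here $F(\zeta_T)$ is the probability of exclusion by period $T$. Also, $\lambda(z_i)\mathbf 1\{z_i<z_0\}\le c(V_i-\beta)$, and $\beta|S|\ge h$ while the clock runs. Lemma 1(a) yields
$$
\frac{1-\gamma}c\,\mathrm{ED}\le\mathbb E\int\sum_{i\in S\cap D_t}V_i\,dy+\mathbb E\int\Big(\sum_{i\in S\cap K_t}V_i-h\Big)dy . \tag{4}
$$
Since $\mathbb E\int_0^{\theta_i}dz/\bar F(z)=1$, the first term is at most $\mathrm{OPT}_h$ by Lemma 1(b).

**Step 2: the patients kept by the benchmark.** Fix $\omega$ and $t$, so that $K_t$ is a fixed set. Follow the process from its start to the end of period $t$. For $i\in K_t$, put $\psi_i=-(1+\gamma)$ once $i$ has been excluded with $\theta_i\le z_0$, and $\psi_i=V_i-1$ otherwise. Before arrival, $\psi_i=0$.

Let $\phi=\gamma^3/2$. We claim that the bounded process $\exp(\phi\sum_{i\in K_t}\psi_i)$ is a supermartingale.

Given the past, the tickets of the patients in $S$ are independent and conditioned only to exceed their meters. While $i\in S$ and $z_i<z_0$, per unit of meter, $V_i$ grows at rate $\lambda V_i$ and $i$ is excluded at rate $\lambda$. The drift of $e^{\phi\psi_i}$ is therefore
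$$
\lambda\,e^{\phi(V_i-1)}\Big[\phi V_i-1+e^{-\phi(V_i+\gamma)}\Big].
$$
Using $e^{-u}\le1-u+u^2/2$ and $V_i+\gamma\le2/\gamma$, the bracket is at most $-\phi\gamma+2\phi^2/\gamma^2=0$. At all other times $\psi_i$ is constant, and almost surely no two factors jump together. This proves the claim.

Let $\Psi_t$ be the supremum of $\sum_{i\in K_t}\psi_i$ up to the end of period $t$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\Psi_t\ge u\mid\omega)\le e^{-\phi u}$. With $u_0=(\ln H)/\phi$, it follows that
$$
\mathbb E[(\Psi_t-u_0)^+\mid\omega]\le\frac1{\phi H}. \tag{5}
$$

**Step 3: the second term of (4).** Consider an instant of period $t$ at which the clock runs, and let $G=|K_t\setminus S|$. Then $|S\cap D_t|=|S|-|K_t|+G\ge d+G$. Moreover,
$$
\sum_{i\in S\cap K_t}V_i\le|S\cap K_t|+\Psi_t+(1+\gamma)G\le h+\Psi_t+\gamma G .
$$
Therefore
$$
\sum_{i\in S\cap K_t}V_i-h\le\Big(\gamma+\frac{u_0}d\Big)|S\cap D_t|+(\Psi_t-u_0)^+ .
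$$
By (2), the first summand contributes at most $(\gamma+u_0/d)\,\mathrm{OPT}_h$.

For the second summand, recall that $|S\cap D_t|\ge d$ and that meters never exceed $1$. The clock thus advances by at most $d^{-1}\sum_{i\in D_t}b_{it}$ in period $t$. This bound depends only on $\omega$. By (5) and Lemma 1(b) with $\alpha=H$, the contribution is at most
$$
\frac1{\phi Hd}\;\mathbb E\sum_t\sum_{i\in D_t}b_{it}\le\frac{\mathrm{OPT}_h}{\phi d}.
$$

The right side of (4) is consequently at most $\big(1+\gamma+\ln(eH)/(\phi d)\big)\mathrm{OPT}_h$, as required. The last assertion follows by taking $\gamma=\min(1/2,\epsilon^{1/4})$. ∎

### A.5 Proof of Corollary 1

Now $dy=\sigma\,dz_i$. Since $b\le\sigma$, the bounds on $\mathrm{ED}$ obtained from Lemma 1(a) remain valid. Since $\sigma\le\kappa b$, each bound obtained from Lemma 1(b) grows by a factor of at most $\kappa$. Step 2 does not depend on the speeds of the meters. ∎

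## Appendix B. Proof of Theorem 2

**Lemma 2.** *Let $\ell\ge2$ be an integer, let $\mu,\delta>0$, and put $g=1-(1+\mu)e^{-\mu}$. There is a disease with constant benefits and known lengths of stay such that, for all positive integers $r,h,m$ with $h\le m\le r\ell$, every policy has ratio at least*
$$
\frac{1-m/(r\ell)-\delta}{e^{-\mu}+\mathbb P\big(\mathrm{Bin}(\ell-1,g)>h/r-1\big)+2\delta}. \tag{6}
$$

*Proof.* We choose $q\in(0,1)$ below, depending only on $\ell,\mu,\delta$. Take $N$ with $(N-1)q^\ell\ge1/\delta$, and let $B=N+1$. A state records a level $j\in\{1,\dots,\ell\}$ and a remaining stay of at most $B^\ell$ periods. The benefit at level $j$ is $q^{\ell-j}$.

**A random surge.** Let $(J_n)_{n\in\mathbb Z}$ be independent variables in $\{0,\dots,\ell\}$ with $\mathbb P(J_n\ge j)=q^j$. There are $N$ rounds. Round $1$ takes place in period $T_1=0$, and $T_{n+1}$ is the smallest multiple of $B^{J_n}$ greater than $T_n$.

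A *cohort* consists of $r$ patients of one level. One cohort of each level arrives in round $1$. One cohort of each level $j\le J_n$ arrives in round $n+1$. A cohort of level $j$ leaves just before the next multiple of $B^j$.

Each round increments one base-$B$ digit of the period and resets the lower digits. There are no carries, because there are fewer than $B$ rounds. Hence the level-$j$ cohort present in round $n$ leaves before round $n+1$ if and only if $J_n\ge j$. In every round, exactly one cohort of each level is present.

**Any policy.** The expected benefit arriving in each of the rounds $2,\dots,N$ is $r\ell q^\ell$. Decisions up to round $n$ are independent of $J_n$. A level-$j$ patient ventilated in round $n<N$ completes the stay before the next round with probability at most $q^j$. The expected benefit completed between two rounds is thus at most $mq^\ell$. At most $m$ more is completed after round $N$. Averaging over the surge,
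$$
\mathbb E[\mathrm{ED}]\ge(N-1)q^\ell(r\ell-m)-m . \tag{7}
$$

**The benchmark.** The *span* of a level-$j$ cohort is its number of rounds, computed from the two-sided sequence $(J_n)$. Call the cohort *brief* if its span is at most $\mu q^{-j}$.

Exclude all cohorts of round $1$. Ventilate a later cohort to the end if it is brief and at most $h/r-1$ of the higher-level cohorts present are brief. Exclude it otherwise.

This rule is feasible. In any period, consider the ventilated cohort of lowest level. The higher-level cohorts have not changed since it arrived, so at most $h/r-1$ of them are ventilated.

To bound the cost, let $X_j=\min\{u\ge1:J_{n+u}\ge j\}$. For fixed $a_1,\dots,a_\ell>0$ and small $q$, the integers $k_j=\lfloor a_jq^{-j}\rfloor$ increase with $j$. With $k_0=0$,
$$
\mathbb P(X_j>k_j\text{ for all }j)=\prod_j(1-q^j)^{k_j-k_{j-1}}\longrightarrow e^{-\sum_ja_j}\qquad(q\to0).
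$$
So the variables $q^jX_j$ converge jointly to independent standard exponentials. The same holds, independently, for the waiting times backward from $n$.

Condition on the arrival of a level-$j$ cohort in round $n+1$, that is, on $J_n\ge j$. Then $J_n=j$ with probability at least $1-q$. In the limit $q\to0$, the new cohort fails to be brief with probability $e^{-\mu}$. The scaled spans of the higher-level cohorts become independent sums of two exponentials, so these cohorts are brief independently with probability $g$.

Choose $q$ so that, for every $j$, the joint law of these indicators is within $\delta$ of its limit in total variation. Then
$$
\mathbb E[\mathrm{OPT}_h]\le r\ell+(N-1)r\ell q^\ell\Big(e^{-\mu}+\mathbb P\big(\mathrm{Bin}(\ell-1,g)>h/r-1\big)+\delta\Big). \tag{8}
$$
The ratio of the policy is at least $\mathbb E[\mathrm{ED}]/\mathbb E[\mathrm{OPT}_h]$. Dividing (7) and (8) by $(N-1)r\ell q^\ell$ gives (6). ∎

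**Proof of the first statement.** Fix $0<\beta'<\beta_0$ and let $\mu=-\ln(1-\beta')$. Then $g=\beta'-\mu(1-\beta')$. For fixed $\ell$ and $\delta$, take $r=\lceil\beta'm/(g\ell)\rceil$. As $m\to\infty$,
$$
1-\frac m{r\ell}\to1-\frac g{\beta'}=e^{-\mu}c(\beta'),\qquad\frac hr\to\ell g\,\frac{\beta_0}{\beta'} .
$$
By the law of large numbers, we can fix $\ell$ so that the probability in (6) is eventually below $\delta$. Taking $\beta'$ close to $\beta_0$ and then $\delta$ small proves the statement.

**Proof of the second statement.** It suffices to treat sequences along which $\beta$ converges. Limits in $(0,1)$ are covered by the first statement.

If $\beta\to0$, then $c(\beta)\to1$. A surge of $n$ identical patients who stay one period gives ratio at least $(n-m)/(n-h)$, which tends to $1$ as $n\to\infty$.

If $\beta\to1$, let $\mu_0=\ln((m+1)/d)$. Then $\mu_0\to\infty$ and $c(\beta)\sim\mu_0$. Fix $\epsilon>0$ and take
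$$
r=1,\qquad \Delta=\lceil d\mu_0^2\rceil=o(m),\qquad \ell=m+\Delta.
$$
Define $\mu$ by $\ell(1+\mu)e^{-\mu}=(1+\epsilon)(\Delta+d)$, so that $\mu\sim\mu_0$.

The event in (6) requires fewer than $\Delta+d$ failures, while the mean number of failures is $(1+\epsilon)(\Delta+d)(1-1/\ell)$. By the Chernoff bound, its probability is $e^{-\Omega_\epsilon(\mu_0^2)}=o(e^{-\mu})$. With $\delta=o(e^{-\mu})$, the bound (6) becomes
$$
(1-o(1))\frac{\Delta e^\mu}\ell=(1-o(1))\frac{(1+\mu)\Delta}{(1+\epsilon)(\Delta+d)}=(1-o(1))\frac{\mu_0}{1+\epsilon}.
$$
Let $\epsilon\to0$. ∎

## Appendix C. Proof of Theorem 3

By Theorem 2, only the upper bound remains. We use the notation of Appendix A.1.

After excluding a patient, the policy continues that patient's trajectory by sampling from $P$. The resulting trajectories have the law of $\omega$ and are independent of the policy's other random draws. We may therefore assume that the policy observes every patient in $A_t$.

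The policy *marks* patients permanently, so that at most $m$ present patients are unmarked at the end of each period. It excludes marked patients as needed. By Lemma 1(a), it suffices to bound the expected total benefit of patients at the times they are marked.

### C.1 A fractional rule and its rounding

The fractional rule has a capacity $M$ and a parameter $\eta>0$. Let $\alpha=\ln(1+1/\eta)$. Each patient has a meter $z_i\in[0,\alpha]$, initially zero, and a *mass* $x_i=\eta(e^{z_i}-1)\in[0,1]$.

Call a present patient *open* if $x_i<1$. While $\sum_{i\in A_t}(1-x_i)>M$, advance all open meters by $dz_i=dy/b_{it}$. If $n$ patients are open at such an instant, then $n>M$ and
$$
\sum_ib_{it}\frac{dx_i}{dy}=\sum_{i\text{ open}}(x_i+\eta)\le(1+\eta)n-M . \tag{9}
$$
The masses depend only on $\omega$.

**Lemma 3.** *Let $\gamma\in(0,1/2]$. Draw independent uniform variables $U_i\in[0,1]$, and give patient $i$ a* primary *mark as soon as $(1+\gamma)^2x_i\ge U_i$. There are an integer $\Lambda_0=O(\gamma^{-3})$ and an online rule for adding* secondary *marks such that, given $\omega$, the following hold at the end of every period $t$.*

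1. *Patient $i$ has a secondary mark with probability at most $\gamma x_i$, and hence has some mark with probability at most $(1+4\gamma)x_i$.*
2. *At least $\sum_{i\in A_t}x_i-\Lambda_0$ present patients are marked.*

*Proof.* **The tape.** A present patient with $0<x_i<(1+\gamma)^{-2}$ owns one segment of a tape $[0,\infty)$. Its length is $x_i$ rounded up to an integer power of $1+\gamma$.

After the masses are updated in a period, cut out every segment whose owner has left, has reached mass $(1+\gamma)^{-2}$, or needs a longer segment. Slide the tape down to close the gaps. Then place the new segments directly above the existing ones. Given $\omega$, these operations are deterministic, and tape only moves down.

Divide $[0,\infty)$ into fixed windows of length $w=\gamma/4$. Each window has a pin at a uniformly random point of the tape inside it. If that point is cut out or slides out, move the pin uniformly onto the tape that has just entered the window. By induction, the pin remains uniform in its window.

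Each point of the tape enters a given window at most once. Thus the pin of that window ever lies on a given segment $o$ with probability at most $|o|/w$. The pins are independent of the variables $U_i$.

Call a segment $o$ with owner $i$ *hit* if $U_i\le(1+\gamma)|o|$. Its owner then has a primary mark. Let $a=C\gamma^{-3}$ for a large absolute constant $C$. Call a segment *exposed* in a period if the segments below it have total length $v\ge a$ and fewer than $v$ of them are hit. The owner of an exposed segment that carries a pin receives a secondary mark.

**Second property.** Patients with $x_i\ge(1+\gamma)^{-2}$ are marked, so consider the mass on the tape. Let $o$ be the highest segment that is not exposed; the lowest segment is never exposed. Below $o$, the number of hit segments is at least the total length minus $a$.

Above $o$, suppose that $k$ segments carry pins. Their owners are marked. The rest of the occupied tape above $o$ consists of at most $k+1$ intervals without pins, each shorter than $2w$. The length above $o$ is thus at most
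$$
k(1+\gamma)^{-2}+(k+1)\gamma/2\le k+1.
$$
Since $|o|\le1$, the property holds with $\Lambda_0=\lceil a\rceil+2$.

**First property.** Fix a segment $o$. The sets of segments below $o$ decrease over time. Order their members so that each of these sets is a prefix. The members have distinct owners, so they are hit independently. For each member $o'$,
$$
\mathbb E\big[(1+\gamma)^{-\mathbf 1\{o'\text{ is hit}\}}\big]=1-\gamma|o'|\le e^{-\gamma|o'|}.
$$
Hence $\exp(\gamma\cdot\text{length}-\ln(1+\gamma)\cdot\text{hits})$ is a supermartingale along the prefixes. Also, $\gamma-\ln(1+\gamma)\ge\gamma^2/3$. The probability that some prefix of length at least $v$ has fewer hits than its length is therefore at most $e^{-\gamma^2v/3}$.

If $o$ is exposed while meeting the window $[u,u+w)$, then $u>a-1$, and the length below $o$ exceeds $u-1$. Summing over windows, $o$ causes a secondary mark with probability at most
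$$
\frac{|o|}w\sum_{u>a-1}e^{-\gamma^2(u-1)/3}=O(\gamma^{-4})\,e^{-\gamma^2a/3}\,|o| .
$$
The segments owned so far by patient $i$ have total length $O(x_i/\gamma)$. For large $C$, the resulting probability is at most $\gamma x_i$. ∎

From now on, let $L=\ln m$ and $\gamma=L^{-1/10}$, so that $\Lambda_0=O(L^{3/10})$. All error terms are independent of the disease and the surge.

### C.2 The case $d\ge L$

Take $M=m-\Lambda_0$ and $1+\eta=M/h$, and apply Lemma 3. At most $m$ present patients remain unmarked.

The right side of (9) is $(1+\eta)(n-h)$, and at least $n-h$ open patients are dropped. Lemmas 1 and 3 give
$$
\mathrm{ED}\le(1+4\gamma)(1+\eta)\,\alpha\,\mathrm{OPT}_h=(1+4\gamma)\,c(h/M)\,\mathrm{OPT}_h .
$$
Since $c(\beta)=\int_0^1du/(1-\beta u)$,
$$
\frac{c(h/M)}{c(\beta)}\le\frac{1-\beta}{1-h/M}\le\frac d{d-1-\Lambda_0}=1+o(1).
$$

### C.3 The case $d<L$

Here $c(\beta)\ge(1-o(1))L$ and $\mathrm{OPT}_m\le\mathrm{OPT}_h$. It suffices to take $h=m$ and prove a ratio of $(1+o(1))L$. Set
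$$
\Lambda_1=\lceil\sqrt L\,\rceil,\quad\Lambda=\Lambda_0+\Lambda_1,\quad\eta=\frac1{mL^2},\quad Q=L^2,\quad\nu=L^{-4}.
$$
Then $\alpha\sim L$.

**The policy.** In each period, a *base stage* runs first. It applies the fractional rule with $M=m+\Lambda_1$ and the rounding of Lemma 3. Then *layers* $j=\Lambda,\dots,1$ run in this order.

Let $R_j$ be the set of present patients with no mark from the base stage or from a layer above $j$. Thus $|R_\Lambda|\le m+\Lambda$. A patient who leaves $R_j$ never returns to it.

Order patients by arrival, with ties broken by index. For $i\in R_\Lambda$, let $\hat x_i=x_i$ if the members of $R_\Lambda$ preceding $i$ have total mass at most $2Q$. Let $\hat x_i=0$ otherwise. Then $\sum_{i\in R_\Lambda}\hat x_i\le2Q+1$.

Layer $j$ keeps its own nondecreasing masses $x_i^j$, initially zero, with $\sum_{i\in R_j}x^j_i\le1$. It is *active* in period $t$ if $|R_j|=m+j$. In that case it raises the masses on $R_j$, until they sum to $1$, according to
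$$
dx_i^j=(x_i^j+\xi_i^j)\frac{dy}{b_{it}},\qquad\xi_i^j=\eta+\nu\Big(\hat x_i+\sum_{j'>j}x_i^{j'}\Big).
$$
Let $y^j_t$ be the advance of its clock, which is zero if the layer is inactive. If the layer is active and no member of $R_j$ already has a mark from layer $j$, it marks one member, with probabilities proportional to the increments just made.

Three facts follow from this construction.

- Each layer has at most one marked member in $R_j$, and exactly one when it is active. So $|R_j\setminus R_{j-1}|\le1$ and $|R_{j-1}|\le m+j-1$. In particular, $|R_0|\le m$.

- Condition on $\omega$ and on the random draws of the earlier stages. The masses of layer $j$ are then deterministic, and $i\in R_j$ has a mark from layer $j$ with probability $x_i^j$. Indeed, by induction, the probability that an active layer needs a new mark is one minus the old total mass on $R_j$. This equals the sum of the increments.

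- Since $R_j\subseteq R_{j'}$ for $j'>j$,
$$
\sum_{i\in R_j}\xi^j_i\le\bar\xi:=\eta(m+\Lambda)+\nu(2Q+1+\Lambda)=O(L^{-2}).
$$

Because $\xi^j_i\ge\eta$, the sum of $y^j_t/b_{it}$ over the periods with $i\in R_j$ is at most $\alpha$. Lemma 1(b) gives, for each $j$,
$$
\mathbb E\sum_t|R_j\cap D_t|\,y^j_t\le\alpha\,\mathrm{OPT}_m . \tag{10}
$$

**Cost of the base stage.** Rank dropped patients by *seniority*, that is, by the period in which the benchmark excluded them, with ties broken by index. At any instant, consider the dropped present patients with no base mark. Call the $\Lambda$ most senior of them *reserved*, or all of them if there are fewer. A reserved patient stays reserved until leaving or receiving a base mark.

Suppose that $k$ open patients are dropped at an instant when the base clock runs. Then $k\ge n-m>\Lambda_1$, and the right side of (9) is at most
$$
(1+\eta)k+\eta m-\Lambda_1\le(k-\Lambda)+k\Big(\frac{\Lambda_0+1}{\Lambda_1}+\eta\Big).
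$$
At least $k-\Lambda$ of these patients are not reserved. Let $a^{\rm base}_{it}$ be the advance of $z_i$ in period $t$ while $i$ is dropped and not reserved. By Lemmas 1 and 3, the base stage costs at most
$$
(1+4\gamma)\langle a^{\rm base}\rangle+o(L)\,\mathrm{OPT}_m . \tag{11}
$$

**Cost of the layers.** The expected cost of layer $j$ is the expectation of $\sum_{i,t}b_{it}\Delta x^j_{it}$, where $\Delta x^j_{it}$ is the increment in period $t$. By Lemma 1(b), increments on dropped patients cost at most $\Lambda\,\mathrm{OPT}_m$ over all layers. It remains to bound the increments on $K_t$.

If layer $j$ is active, then $R_j$ contains at least $j$ dropped patients. Let $O^j_t$ consist of the $j-1$ most senior, and let $i^j_t$ be the next one. Let $\chi^j_t$ be the indicator that no member of $O^j_t$ has a mark from layer $j$ before period $t$.

The masses of layer $j$ on $R_j$ sum to at most $1$. The increments on $K_t$ therefore cost at most
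$$
\Big(1-\sum_{i\in O^j_t}x^j_i+\bar\xi\Big)y^j_t ,
$$
with masses evaluated at the start of the period. Given $\omega$ and the earlier stages, $1-\sum_{i\in O^j_t}x_i^j$ is exactly the mean of $\chi^j_t$.

Call period $t$ *crowded* if $|R_\Lambda\cap D_t|\ge Q/2$. In such a period, $|R_j\cap D_t|\ge Q/2-\Lambda$ for all $j$. By (10), the terms in $\bar\xi$ and the crowded periods together cost at most
$$
\Big(\bar\xi+\frac1{Q/2-\Lambda}\Big)\Lambda\alpha\,\mathrm{OPT}_m=o(L)\,\mathrm{OPT}_m .
$$

*Assign* the pair $(j,t)$ to patient $i^j_t$ if layer $j$ is active, period $t$ is not crowded and $\chi^j_t=1$. Let $a^{\rm lay}_{it}$ be the sum of $y^j_t/b_{it}$ over the layers $j$ for which $(j,t)$ is assigned to $i$. Together with (11), we obtain
$$
\mathrm{ED}\le(1+4\gamma)\langle a^{\rm base}+a^{\rm lay}\rangle+o(L)\,\mathrm{OPT}_m .
$$
Both arrays are adapted and vanish outside $D_t$. By Lemma 1(b), it remains to prove that, for each $i$,
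$$
\mathbb E\Big[\sum_t(a^{\rm base}_{it}+a^{\rm lay}_{it})\,\Big|\,\omega\Big]\le(1+o(1))L . \tag{12}
$$
Fix $\omega$ and $i$.

**Claim 1.** *If $(j,t)$ and $(j',t')$ are assigned to $i$ and $j>j'$, then $t\le t'$.*

Suppose that $t'<t$. The $j-1$ members of $O^j_t$ are senior to $i$, and $i\in D_{t'}$. They were therefore present and dropped in period $t'$. They belong to $R_j$ in period $t$, and $\chi^j_t=1$, so all of them belonged to $R_{j-1}$ in period $t'$.

Each layer removes at most one patient. At least $(j-1)-(j-1-j')=j'$ of them thus belonged to $R_{j'}$ in period $t'$. This contradicts $i=i^{j'}_{t'}$.

**Claim 2.** *With probability at least $1-(m+1)e^{-Q/8}$, we have $\hat x_i=x_i$ in every period in which a pair is assigned to $i$.*

During the stay of $i$, the members of $K_t$ who precede $i$ in arrival order form a decreasing sequence of at most $m+1$ distinct sets. For each set, consider the first period, if any, in which it is current and has base mass at least $Q$. Its number of primary marks is then a sum of independent indicators with mean at least $Q$. That number is below $Q/2$ with probability at most $e^{-Q/8}$.

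Suppose that none of these failures occurs, and consider a period in which a pair is assigned to $i$. Some layer is active, so $|R_\Lambda|>m$. If the current set had mass at least $Q$, then $|R_\Lambda\cap K_t|\le m-Q/2$, and the period would be crowded.

Its mass is therefore below $Q$. Since the period is not crowded, $R_\Lambda\cap D_t$ has mass below $Q/2$. Hence $\hat x_i=x_i$.

**Proof of (12).** A patient is reserved whenever a pair is assigned to that patient. Indeed, at most $(j-1)+(\Lambda-j)$ members of $R_\Lambda\cap D_t$ are senior to $i^j_t$. If $i$ is never reserved, the sum in (12) is thus at most $\alpha$.

Otherwise, let $v_0$ be the base mass of $i$ when it first becomes reserved. Until then, $a^{\rm base}$ accumulates at most $\ln((v_0+\eta)/\eta)$. It accumulates again only after a base mark. After a primary mark, the meter can advance by at most $\ln(4/U_i)$, which has mean below $3$. A secondary mark has probability at most $\gamma$. The later part of $a^{\rm base}$ thus contributes at most $3+\gamma\alpha$ in expectation.

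Let $j_1>\dots>j_n$ be the layers with pairs assigned to $i$. Let $u_k$ be the value of $x_i^{j_k}$ after the last assigned period of layer $j_k$, and put $v_k=\max(v_{k-1},u_k)\le1$.

By Claim 1, and on the event of Claim 2, every assigned period of layer $j_k$ satisfies $\xi_i^{j_k}\ge\nu(v_{k-1}+\eta)$. In those periods, $\ln\big(x_i^{j_k}+\nu(v_{k-1}+\eta)\big)$ grows at rate at least $1/b_{it}$, and it never decreases at other times. Layer $j_k$ therefore contributes at most
$$
\ln\frac{u_k+\nu(v_{k-1}+\eta)}{\nu(v_{k-1}+\eta)}\le\ln\frac2\nu+\ln\frac{v_k+\eta}{v_{k-1}+\eta}.
$$
Summing over $k$,
$$
\sum_ta^{\rm lay}_{it}\le\Lambda\ln\frac2\nu+\ln\frac{1+\eta}{v_0+\eta}.
$$
Outside the event of Claim 2, the same argument applies with $0$ in place of $v_0$, which adds at most $\alpha$.

When the base and layer bounds are added, the terms in $v_0$ cancel. The left side of (12) is at most
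$$
\alpha+\Lambda\ln\frac2\nu+3+\gamma\alpha+(m+1)e^{-Q/8}\alpha=(1+o(1))L .
$$
This proves (12) and Theorem 3. ∎
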